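# A Thermostatted Heavy Ball Method and the Gradient Complexity of Goldstein Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dissipative Hamiltonian systems make sense for nonsmooth potentials, but the theory that transfers their rates to discrete algorithms requires smoothness. We develop such a transfer for arbitrary Lipschitz functions, using a Lyapunov function that contains the entropy of the iterates. Let $\Phi:\mathbb R^n\to\mathbb R$ be $G$-Lipschitz, possibly nonconvex, with initial gap at most $\Delta$, and suppose that $T=\Delta/(\delta\varepsilon)$ and $K=G/\varepsilon$ are at least one. We show that a randomized heavy ball method finds a $(\delta,\varepsilon)$-Goldstein stationary point, with probability at least $2/3$, using $\tilde O(\sqrt n\,TK)$ exact gradients. It stores $O(n)$ numbers and uses no function values. The best previous bound was $\tilde O(TK\min\{n,K\})$. We also prove that every randomized algorithm that sees only gradients needs $\tilde\Omega(TK\min\{\sqrt n,K\})$ queries, provided $T\ge C$ and $n,K\ge C\log^2T$ for an absolute constant $C$. This determines the gradient complexity in that range up to logarithmic factors. If function values are also available, we prove the lower bound $\tilde\Omega(T\min\{n,K^2\})$ in the same range.

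## 1 Introduction

**Dissipative dynamics and their discretization** França, Robinson and Vidal [1] derived differential inclusions for accelerated variants of ADMM on nonsmooth convex problems. With unit mass, their version of Polyak's heavy ball [2] is

$$\dot X=P,\qquad \dot P\in-\partial\Phi(X)-rP. \tag{1}$$

They observed that (1) is conformal Hamiltonian and simulated it with a dissipative symplectic Euler method. They also proposed such integrators as a source of algorithms, leaving discrete-time rates open. For smooth potentials, backward error analysis explains why these integrators inherit continuous-time rates [3]. That explanation is unavailable when $\Phi$ is merely Lipschitz, since the force can change completely within an arbitrarily short step. We ask how many gradients are needed to reproduce the effect of (1) in this generality, and whether a different algorithm could use fewer.

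**Goldstein stationarity** Without convexity or smoothness, the standard goal is a point near which some convex combination of gradients is small [4]. Let $\delta$ be the radius of the neighborhood, $\varepsilon$ the tolerance, $G$ the Lipschitz constant and $\Delta$ a bound on the initial gap. By scaling, the complexity depends only on the dimension $n$ and on

$$T\equiv\frac{\Delta}{\delta\varepsilon},\qquad K\equiv\frac G\varepsilon. \tag{2}$$

Zhang et al. [5] obtained the dimension-free bound $\tilde O(TK^2)$, and Davis et al. [6] obtained it with a standard oracle. Cutkosky, Mehta and Orabona [7] showed that, for $T\ge1$, $O(TK^2)$ gradients suffice without function values. Kornowski [8] recently proved a matching lower bound for zero-respecting algorithms, in a dimension that grows with the accuracy. Randomization is necessary for any polynomial bound [9].

The role of the dimension is less well understood. Davis et al. [6] asked whether low dimension helps, and gave a center-of-gravity cutting plane method that uses $\tilde O(nTK)$ values and gradients. This improves on $TK^2$ when $n\ll K$.

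| | queries | oracle | restrictions |
|---|---|---|---|
| online-to-nonconvex [7] | $O(TK^2)$ | gradient | |
| cutting plane [6] | $\tilde O(nTK)$ | value and gradient | |
| **Theorem 6** | $\tilde O(\sqrt n\,TK)$ | gradient | |
| lower bound [8] | $\Omega(TK^2)$ | first-order | zero-respecting, large $n$ |
| **Theorem 10 (i)** | $\tilde\Omega(TK\min\{\sqrt n,K\})$ | gradient | $T\ge C$ and $n,K\ge C\log^2T$ |
| **Theorem 10 (ii)** | $\tilde\Omega(T\min\{n,K^2\})$ | value and gradient | $T\ge C$ and $n,K\ge C\log^2T$ |

Table 1: Complexity of finding a $(\delta,\varepsilon)$-stationary point of a Lipschitz function, for $T,K\ge1$. The last two rows apply to all randomized algorithms.

**Paper contributions** We modify the dissipative symplectic Euler method in two ways. The position step has a random length, and the gradient step is multiplied by an explicit factor in $[\frac12,3]$ that acts as a thermostat. The resulting method obeys a free energy inequality for every Lipschitz potential, with a discretization error that is exponentially small in the inverse stepsize (Theorem 5). This gives the bound $\tilde O(\sqrt n\,TK)$, which saves a factor $\sqrt n$ over the cutting plane method and improves on $TK^2$ whenever $n\ll K^2$.

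We then show that, under the restrictions in Table 1, no method based on gradients alone can improve on $TK\min\{\sqrt n,K\}$ by more than logarithmic factors. The hard function reuses its coordinates, so $T$ may be far larger than $n$. For algorithms that also use function values, our bounds match when $n\ge K^2$ and leave a gap in lower dimensions.

Several ingredients have precedents.

- Exponentially distributed steps were used for nonsmooth optimization in [10].
- Cancelling noise by a matching friction appears in stochastic gradient Hamiltonian Monte Carlo [11].
- Velocity jumps along the gradient that preserve a Gibbs measure underlie the samplers in [12–14].
- Our lower bounds use hidden sign vectors [15] and sequentially revealed information [16], and are related in spirit to the hidden paths of [17].
- Oracles that are only rarely informative appear in stochastic lower bounds [18]. Here that effect is produced by the exact gradient of a single function.

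**Preliminaries and notation** Norms are Euclidean, $\mathbb B(x,\delta)$ is the open ball, and logarithms are natural. A tilde hides powers of logarithms of $n$, $T$ and $K$. We write $S(\cdot)$ for differential entropy, $\varphi$ for the standard normal density, and $\sigma(s)=\max\{-1,\min\{1,s\}\}$. Arithmetic is exact.

**Definition 1** (Goldstein stationarity). *Let $\partial_\delta\Phi(x)$ be the closed convex hull of the gradients of $\Phi$ at its points of differentiability in $\mathbb B(x,\delta)$. The point $x$ is $(\delta,\varepsilon)$-stationary if $\partial_\delta\Phi(x)$ contains a vector of norm at most $\varepsilon$.*

**Assumption 2.** *The function $\Phi:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz and $\Phi(0)-\inf\Phi\le\Delta$. Moreover, $\delta>0$ and $0<\varepsilon\le G$.*

**Definition 3** (Query complexity). *A gradient oracle returns a Clarke subgradient $\xi(x)$ of $\Phi$ at the query point $x$, chosen by a fixed Borel rule that equals $\nabla\Phi(x)$ almost everywhere. Let $\mathsf N_{\rm grad}(n,T,K)$ be the least number of queries with which some randomized algorithm outputs a $(\delta,\varepsilon)$-stationary point with probability at least $2/3$, for every $\Phi$ satisfying Assumption 2 and every such oracle. Define $\mathsf N_{\rm val}(n,T,K)$ in the same way for oracles that return $(\Phi(x),\xi(x))$.*

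Both quantities are nondecreasing in each argument, and $\mathsf N_{\rm val}\le\mathsf N_{\rm grad}$.

We say that $\Phi$ *decreases at rate $\varepsilon'$ along $u$* on a ball if $\Phi(y+tu)\le\Phi(y)-\varepsilon't$ whenever $t\ge0$ and both points lie in the ball. Separating the origin from $\partial_\delta\Phi(x)$ and integrating along almost every line gives the standard criterion

$$x\text{ is not }(\delta,\varepsilon)\text{-stationary}\iff \Phi\text{ decreases at some rate }\varepsilon'>\varepsilon\text{ along a unit vector on }\mathbb B(x,\delta). \tag{3}$$

## 2 A Thermostatted Heavy Ball Method

### 2.1 The Continuous Picture

We begin with an informal calculation, used only as motivation. A trajectory of (1) that starts at rest satisfies $r\int\|P\|^2dt\le\Delta$. Among $J$ consecutive time windows of length $1/r$, a typical one therefore has $\|P\|\lesssim\sqrt{\Delta/J}$. In that window the particle travels a distance of order $\|P\|/r$, and its average force is of order $r\|P\|$. Taking $r=\sqrt{\varepsilon/\delta}$ and $J$ of order $T$ produces a $(\delta,\varepsilon)$-stationary point.

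The complexity is thus governed by the number of gradients spent on one window. Plain averaging suggests $K^2$. We will spend about $\sqrt n\,K$.

### 2.2 The Updates

Define

$$w(s)\equiv1-\tfrac12\sigma(2s),\qquad e(s)\equiv s+w(s)-1. \tag{4}$$

Then $\frac12\le w\le\frac32$. On $[-\frac12,\frac12]$ we have $w(s)=1-s$ and $e(s)=0$. For $0<a\le\frac12$, consider the probability densities

$$\mu_a(u)\equiv Z_a^{-1}\varphi(u)\exp\big(e(au)\big),\qquad \nu_a(u)\equiv\varphi(u)\,w(au), \tag{5}$$

where $Z_a$ is a normalizing constant. The second density integrates to one because $\sigma$ is odd. Define the increasing $C^1$ bijection $\psi_a$ and the factor $c$ by

$$\int_{-\infty}^{\psi_a(u)}\nu_a=\int_{-\infty}^u\mu_a,\qquad c(a,u)\equiv\frac{u-\psi_a(u)}a. \tag{6}$$

The method has parameters $h,\gamma>0$ and $0<\eta\le1/(2G)$. Draw independently $x_0\sim\mathcal N(0,h^2I)$, $p_0\sim\mathcal N(0,I)$, and exponential variables $\tau_0,\tau_1,\dots$ of mean one. The updates are

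$$x_{k+1}\leftarrow x_k+h\tau_kp_k, \tag{7a}$$

$$\xi_{k+1}\leftarrow\nabla\Phi(x_{k+1}), \tag{7b}$$

$$c_{k+1}\leftarrow c\big(\eta\|\xi_{k+1}\|,\ \langle \xi_{k+1},p_k\rangle/\|\xi_{k+1}\|\big), \tag{7c}$$

$$p_{k+1}\leftarrow(1+\gamma)^{-1}\big(p_k-c_{k+1}\eta\,\xi_{k+1}\big), \tag{7d}$$

with $c_{k+1}=1$ if $\xi_{k+1}=0$. The iterates have densities, so the gradients exist almost surely. Besides its query, an iteration takes $O(n)$ operations and one solution of the scalar equation (6). The following lemma is proved in Appendix A.

**Lemma 4.** *For $0<a\le\frac12$ and all $u\in\mathbb R$,*

$$0\le\log Z_a\le\tfrac12\exp\big(-1/(8a^2)\big),\qquad \tfrac12\le c(a,u)\le3. \tag{8}$$

Setting $\tau_k=c_k=1$ recovers the dissipative symplectic Euler method, up to a change of parameters. For fixed $u$ and small $a$ one has $c=1+au/2+O(a^2)$. The correction is therefore a small friction in the direction of the gradient.

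## 3 Convergence Rate of the Discrete System

We state the results here and give the proofs in Appendix B.

### 3.1 A Nonsmooth Lyapunov Function

Let $\lambda\equiv\eta/h$, which plays the role of an inverse temperature. Consider

$$\mathcal E_k\equiv\mathbb E\Big[\lambda\Phi(x_k)+\tfrac12\|p_k\|^2-\log w\big(\eta\langle\nabla\Phi(x_k),p_k\rangle\big)\Big]-S(x_k,p_k). \tag{9}$$

The expression in brackets is the Hamiltonian plus a bounded correction. It takes the place of the modified Hamiltonian of backward error analysis.

**Theorem 5.** *Let $\Phi$ be $G$-Lipschitz and $\eta G\le\frac12$. Along the updates (7), every $\mathcal E_k$ is finite and*

$$\mathcal E_{k+1}\le\mathcal E_k-\gamma\,\mathbb E\|p_{k+1}\|^2+(n+1)\gamma+\tfrac12\exp\Big(-\frac1{8\eta^2G^2}\Big). \tag{10}$$

The term $(n+1)\gamma$ comes from the damping, mainly through its contraction of phase space volume. The last term is the discretization error. A direct energy estimate would have an error of order $\eta^2G^2$ in its place.

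### 3.2 Convergence to Stationary Points

**Theorem 6.** *Let Assumption 2 hold, and let $M\ge8$ be an integer with $M\ge108K\sqrt{8n\log M}$. Run (7) for $N=JM$ iterations with*

$$\gamma=\frac1M,\qquad\eta=\frac{108\sqrt n}{\varepsilon M},\qquad h=\frac{\delta}{18M\sqrt n},\qquad J=\big\lceil\max\{1944\,T,\ 2\log M\}\big\rceil. \tag{11}$$

*If $j$ is drawn independently and uniformly from $\{0,\dots,N-M\}$, then $x_j$ is $(\delta,\varepsilon)$-stationary with probability at least $2/3$. In particular,*

$$\mathsf N_{\rm grad}(n,T,K)=O\Big(K\sqrt{n\log(2nK)}\,\big(T+\log(2nK)\big)\Big). \tag{12}$$

We make two remarks.

- No convexity, weak convexity or directional differentiability is assumed.
- The proof exhibits a convex combination of $\xi_{j+1},\dots,\xi_{j+M}$ that certifies stationarity, and this certificate can be checked with $O(n)$ memory. Hence $\ell$ independent runs reduce the failure probability to $3^{-\ell}$.

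## 4 Lower Bounds

We first construct a function that is hard even when values are available. We then add one variable that makes its gradient visible only rarely. The proofs are in Appendix C.

### 4.1 A Hard Function That Reuses Its Coordinates

Fix an integer $L\ge1$ and an odd integer $m\ge C_0L^2$, where $C_0$ is a large absolute constant. Let $d=\lfloor m/L\rfloor$. Consider the complete binary tree of height $L$, with leaves at height zero. The left and right children of a node $v$ are denoted by $v0$ and $v1$.

We split the coordinates into $2L+1$ blocks, called *registers*. The root has its own register. At each height $j<L$, all left children share one register and all right children share another. A register of height $j$ has $D_j$ coordinates, where $D_0=m$ and $D_j=d$ for $j\ge1$. There are at most $4m$ coordinates in total, and we pad with unused ones to reach $4m$.

If a register of height $j$ holds the vector $x^{\rm reg}$, we write $z=2^{-j}\sqrt{D_j}\,x^{\rm reg}$. Each node $v$ of height $j$ receives an independent uniform *key* $\theta_v\in\{\pm1\}^{D_j}$. Using the register of $v$, define

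$$s_v(x)\equiv\big(\theta_{v,i}\,\sigma(z_i)\big)_{i\le D_j},\qquad A_v\equiv\operatorname{mean}(s_v),\qquad B_v\equiv\begin{cases}\operatorname{median}(s_v),&j=0,\\ A_v,&j\ge1.\end{cases} \tag{13}$$

We call $v$ *locked* at $x$ if $A_v(x)<1/16$. With $R_j\equiv3(j+1)2^j$, set

$$U_v\equiv4R_j(16A_v-1),\qquad H_v\equiv\max\{U_v,I_v\}, \tag{14a}$$

$$I_v\equiv\begin{cases}1+B_v,&j=0,\\ \min\big\{H_{v0},\ R_{j-1}+H_{v1},\ 2R_{j-1}+2^j(1+B_v)\big\},&j\ge1.\end{cases} \tag{14b}$$

The hard function is

$$F\equiv\Psi-H_{\rm root},\qquad \Psi(x)\equiv\frac1{6L}\sum_{\rm registers}\frac{2^j}{D_j}\sum_{i=1}^{D_j}\int_0^{z_i}\sigma(t)\,dt. \tag{15}$$

The minimum in (14b) hides the key of $v$ until both children have been unlocked. Once $U_v$ takes over in (14a), the registers below $v$ are free for the next subtree. At a leaf, the median releases only $O(\log m)$ bits of the key per query.

**Proposition 7.** *Set $G_0=2\sqrt m$, $\Delta_0=360L2^L$, $\delta_0=1/400$ and $\varepsilon_0=1/(120L)$. For every choice of keys, $F$ is $G_0$-Lipschitz and $F(0)-\inf F\le\Delta_0$. If the root is locked at $x$, then $x$ is not $(\delta_0,\varepsilon_0)$-stationary.*

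Since $H_{\rm root}$ is piecewise affine and $\Psi$ is $C^1$, the limit

$$\xi_F(x)\equiv\lim_{t\downarrow0}\nabla F\big(x+(t,t^2,\dots,t^{4m})\big) \tag{16}$$

exists and defines a gradient oracle.

**Proposition 8.** *Let $Q=\lfloor m/(1024\log(2m+2))\rfloor$ and $N_0=2^LQ$. If a randomized algorithm makes at most $N_0$ queries to $(F,\xi_F)$, then the root is locked at its output with probability at least $19/20$. The probability is over the keys and the randomness of the algorithm.*

### 4.2 Hiding the Gradient

For an integer $k\ge1$, consider

$$\Phi(y,t)\equiv\chi\big(F(y)+\varepsilon_0t+\zeta(y,t)\big)-\frac{\varepsilon_0t}k. \tag{17}$$

Here $\chi$ is a fine random staircase, with slope one on a fraction $1/k$ of the line and slope zero elsewhere, and $\zeta$ is a tiny random perturbation. The function $\Phi$ is uniformly close to $F/k$. Its gradient, however, usually equals $(0,-\varepsilon_0/k)$. This vector says nothing about $F$, yet it is too long to certify stationarity.

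**Proposition 9.** *Let $k\ge1$ be an integer. In dimension $4m+1$, with $G=2G_0$, $\Delta=2\Delta_0/k$, $\delta=\delta_0$ and $\varepsilon=\varepsilon_0/(3k)$, one has $\mathsf N_{\rm grad}>kN_0/4$.*

### 4.3 The Gradient Complexity

**Theorem 10.** *There are absolute constants $c_*,C>0$ such that the following hold whenever $T\ge C$ and $\min\{n,K\}\ge C\log^2T$.*

*(i) With gradients alone,*

$$\mathsf N_{\rm grad}(n,T,K)\ge c_*\,\frac{TK\min\{\sqrt n,K\}}{\log^4T\,\log K}. \tag{18}$$

*(ii) With values and gradients,*

$$\mathsf N_{\rm val}(n,T,K)\ge c_*\,\frac{T\min\{n,K^2\}}{\log^4T\,\log K}. \tag{19}$$

We combine this with Theorem 6 when $n\le K^2$, and with the bound $\mathsf N_{\rm grad}=O(TK^2)$ of [7] when $n>K^2$.

**Corollary 11.** *Under the conditions of Theorem 10,*

$$\mathsf N_{\rm grad}=\tilde\Theta\left(\min\left\{\frac{\sqrt n\,G\Delta}{\delta\varepsilon^2},\ \frac{G^2\Delta}{\delta\varepsilon^3}\right\}\right). \tag{20}$$

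*If in addition $n\ge K^2$, then $\mathsf N_{\rm val}=\tilde\Theta(TK^2)$.*

## 5 Conclusion

A dissipative integrator with random steps and a scalar thermostat satisfies a Lyapunov inequality for every Lipschitz potential. It finds Goldstein stationary points with $\tilde O(\sqrt n\,TK)$ gradients when $T,K\ge1$. For $n\le K^2$, and under the conditions of Theorem 10, this is optimal up to logarithmic factors among all randomized methods that use only gradients.

Two questions remain open. When function values are available and $n\ll K^2$, we have only placed the complexity between $\tilde\Omega(nT)$ and $\tilde O(\sqrt n\,TK)$. The construction (17) does not help there, because its values approximate $F/k$. Our lower bounds also do not cover the case in which $n$ or $K$ is below $C\log^2T$.

## A The Thermostat

*Proof of Lemma 4.* The function $e$ is odd, so Jensen's inequality gives $Z_a\ge1$. Also, $e(s)\le0$ for $s\le\frac12$, and $e(s)=s-\frac12$ for $s>\frac12$. Using $\int_t^\infty\varphi\le\frac12\exp(-t^2/2)$ for $t\ge0$, we obtain

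$$Z_a\le1+\exp\Big(\frac{a^2-1}2\Big)\int_{1/(2a)-a}^\infty\varphi\le1+\tfrac12\exp\Big(-\frac1{8a^2}\Big).$$

This proves the first claim.

For $b>0$, let $\Gamma_b(u)=\int_{-\infty}^{u-ba}\nu_a-\int_{-\infty}^u\mu_a$. By (6), $\Gamma_b(u)$ has the sign of $c(a,u)-b$. It tends to zero at $\pm\infty$. With $s=au$, its derivative has the sign of

$$\ell_b(s)\equiv\log\frac{\nu_a(u-ba)}{\mu_a(u)}=bs-\frac{b^2a^2}2+\log w(s-ba^2)-e(s)+\log Z_a.$$

Take $b=3$. Since $(\log w)'\ge-2$ and $e'\le1$ almost everywhere, $\ell_3$ is nondecreasing. Thus $\Gamma_3$ first decreases and then increases. It follows that $\Gamma_3\le0$, so $c\le3$.

Take $b=\frac12$, and let $s_0=(a^2-1)/2<0$. For $s\le s_0$ we have $w(s-a^2/2)=\frac32$ and $s/2-e(s)\ge-\frac14$. Therefore

$$\ell_{1/2}(s)\ge\log\tfrac32-\tfrac14-\tfrac1{32}>0.$$

For almost every $s>s_0$, either $s-a^2/2<\frac12$ and $(\log w)'(s-a^2/2)\le-\frac23$, or $s>\frac12$ and $e'(s)=1$. Since $w$ is nonincreasing and $e$ is nondecreasing, $\ell_{1/2}'(s)<0$ in both cases. Thus $\Gamma_{1/2}$ first increases and then decreases. It follows that $\Gamma_{1/2}\ge0$, so $c\ge\frac12$. □

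## B Convergence Rate

### B.1 Proof of Theorem 5

Set $\nabla\Phi=0$ where the gradient does not exist, and write

$$s(x,p)=\eta\langle\nabla\Phi(x),p\rangle,\qquad\omega(x,p)=w(s(x,p)).$$

Assume inductively that $(x,p)=(x_k,p_k)$ has a density $\pi$, finite second moments and finite entropy. This holds for $k=0$. We treat the three parts of an iteration in turn.

**The position step.** Let $\tau=\tau_k$ and $x'=x+h\tau p$. For fixed $\tau$ this map preserves volume. Hence $(x',p)$ has a density $\pi'$, and $S(x',p)\ge S(x,p)$ because conditioning on $\tau$ cannot increase entropy. The second moments of $(x',p)$ are finite, so its entropy is finite too.

For bounded measurable $g$, the exponential distribution satisfies

$$\mathbb E\int_0^\tau g(t)\,dt=\int_0^\infty g(t)\exp(-t)\,dt=\mathbb E\,g(\tau). \tag{21}$$

By the theorems of Rademacher and Fubini, almost surely $\Phi$ is differentiable at $x+htp$ for almost every $t$. We apply (21) conditionally on $(x,p)$ and use $\lambda h=\eta$. This gives

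$$\lambda\,\mathbb E[\Phi(x')-\Phi(x)]=\mathbb E\int_0^\tau s(x+htp,p)\,dt=\mathbb E\,s(x',p). \tag{22}$$

We need a sharper estimate of the entropy gain. Since $\frac12\le\omega\le\frac32$, the function

$$q(t\mid x',p)=\omega(x'-htp,p)\exp\Big(-\int_0^t\omega(x'-ht'p,p)\,dt'\Big)$$

is a probability density in $t\ge0$. The joint density of $(x',p,\tau)$ is $\pi(x,p)\exp(-\tau)$. Nonnegativity of relative entropy, followed by (21), gives

$$\begin{aligned}0&\le\mathbb E\log\frac{\pi(x,p)\exp(-\tau)}{\pi'(x',p)\,q(\tau\mid x',p)}\\&=S(x',p)-S(x,p)-1-\mathbb E\log\omega(x,p)+\mathbb E\,\omega(x',p).\end{aligned} \tag{23}$$

Combining (22) and (23) with the identity $e(s)=s+w(s)-1$ yields

$$\mathbb E\Big[\lambda\Phi(x')+\tfrac12\|p\|^2-e(s(x',p))\Big]-S(x',p)\le\mathcal E_k. \tag{24}$$

**The gradient step.** Let $\xi=\nabla\Phi(x')$ and $p'=p-c_{k+1}\eta\xi$. Suppose that $\xi\ne0$, and put $a=\eta\|\xi\|$ and $u=\langle\xi,p\rangle/\|\xi\|$. For fixed $x'$, the map $p\mapsto p'$ replaces the component $u$ by $\psi_a(u)$ and fixes the orthogonal components. It is a diffeomorphism with Jacobian $\psi_a'(u)$.

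Differentiating (6) gives $\nu_a(\psi_a)\psi_a'=\mu_a$, that is,

$$\tfrac12\psi_a(u)^2-\log w(a\psi_a(u))-\log\psi_a'(u)=\tfrac12u^2-e(au)+\log Z_a. \tag{25}$$

If $\xi=0$, the map is the identity, and (25) holds with $a=0$, $\psi_0(u)=u$ and $Z_0=1$.

By (25) and Lemma 4, $|\log\psi_a'(u)|=O(1+|u|)$. Therefore $S(x',p')=S(x',p)+\mathbb E\log\psi_a'(u)$ is finite. Second moments stay finite because $\|p'-p\|\le3\eta G$. Since $au=s(x',p)$ and $a\psi_a(u)=s(x',p')$, equations (24) and (25) together with (8) give

$$\mathbb E\Big[\lambda\Phi(x')+\tfrac12\|p'\|^2-\log\omega(x',p')\Big]-S(x',p')\le\mathcal E_k+\tfrac12\exp\Big(-\frac1{8\eta^2G^2}\Big). \tag{26}$$

**The damping.** Let $\beta=(1+\gamma)^{-1}$, so that $p_{k+1}=\beta p'$. This step has three effects.

- The kinetic energy falls by $\frac12((1+\gamma)^2-1)\|p_{k+1}\|^2\ge\gamma\|p_{k+1}\|^2$.
- The entropy falls by $n\log(1+\gamma)\le n\gamma$.
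- Since $w(\beta s)\ge\beta w(s)$ for every $s$, the term $-\log\omega$ rises by at most $\log(1+\gamma)\le\gamma$.

Adding these changes to (26) proves (10) and completes the induction. □

### B.2 Proof of Theorem 6

The parameters (11) satisfy $\eta G\le(8\log M)^{-1/2}\le\frac14$, so the last term in (10) is at most $\gamma/2$. They also satisfy $\lambda\Delta=1944\,nT\le nJ$ and $J\ge5$. Summing (10), and using $\gamma N=J$, gives

$$\gamma\sum_{k=1}^N\mathbb E\|p_k\|^2\le\mathcal E_0-\mathcal E_N+\tfrac52nJ. \tag{27}$$

We bound the two endpoint terms. The initial entropy is $S_0=n\log(2\pi\mathrm e h)$. Since $\mathbb E\|x_0\|\le h\sqrt n$ and $\lambda hG\le\frac14$,

$$\mathcal E_0\le\lambda\Phi(0)+\tfrac14\sqrt n+\tfrac n2+\log2-S_0.$$

Lemma 4 gives $\|p_{k+1}\|\le(\|p_k\|+1)/(1+1/M)$. Hence $\|p_k\|\le\max\{\|p_0\|,M\}$ for all $k$. As $\mathbb E\tau_k^2=2$, it follows that

$$(\mathbb E\|x_N\|^2)^{1/2}\le h\sqrt n+hN\sqrt{2(n+M^2)}\le2hNM\sqrt n.$$

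Comparison with Gaussian distributions gives

$$S(x_N)\le\tfrac n2\log\big(2\pi\mathrm e\,\mathbb E\|x_N\|^2/n\big),\qquad S(p_N)\le\tfrac12\mathbb E\|p_N\|^2+\tfrac n2\log(2\pi).$$

By subadditivity of entropy,

$$\mathcal E_N\ge\lambda\inf\Phi-\log\tfrac32-S_0+\tfrac n2-n\log(2NM).$$

Consequently,

$$\mathcal E_0-\mathcal E_N\le\lambda\Delta+n\big(2+\log(2J)+2\log M\big)\le3nJ.$$

Substituting into (27) and including $\mathbb E\|p_0\|^2=n$, we obtain $\sum_{k=0}^N\mathbb E\|p_k\|^2\le6nN$. The index $j$ is uniform on at least $4N/5$ values, so

$$\mathbb E\|p_{j+i}\|\le3\sqrt n\qquad(0\le i\le M). \tag{28}$$

Summing (7d) over one window gives the momentum balance

$$\eta\sum_{i=1}^Mc_{j+i}\,\xi_{j+i}=p_j-p_{j+M}-\gamma\sum_{i=1}^Mp_{j+i}.$$

Let $\bar\xi$ be the convex combination of $\xi_{j+1},\dots,\xi_{j+M}$ with weights proportional to $c_{j+i}$. Since $c_{j+i}\ge\frac12$, and since $\tau_k$ is independent of $p_k$, the bound (28) implies

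$$\mathbb E\|\bar\xi\|\le\frac{18\sqrt n}{\eta M}=\frac\varepsilon6,\qquad \mathbb E\max_{i\le M}\|x_{j+i}-x_j\|\le3hM\sqrt n=\frac\delta6.$$

By Markov's inequality, with probability at least $2/3$ we have $\|\bar\xi\|\le\varepsilon$ and the whole window lies in $\mathbb B(x_j,\delta)$. In that case $x_j$ is $(\delta,\varepsilon)$-stationary. The smallest admissible $M$ is $O(K\sqrt{n\log(2nK)})$, which proves (12). □

## C Lower Bounds

We repeatedly use $R_j=2R_{j-1}+3\cdot2^j$ and $R_{j+1}\le4R_j$. By induction, every node of height $j$ satisfies

$$0\le I_v\le R_j-2^j,\qquad0\le H_v\le60R_j. \tag{29}$$

### C.1 Proof of Proposition 7

The map $x\mapsto s_v(x)/\sqrt{D_j}$ is $2^{-j}$-Lipschitz, and so are $A_v$ and $\operatorname{mean}|s_v|$. Thus $U_v$ is $192(j+1)$-Lipschitz. The function $2^jB_v$ is $1$-Lipschitz at an internal node and $\sqrt m$-Lipschitz at a leaf. On each register,

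$$\nabla\Psi=\frac{\sigma(z)}{6L\sqrt{D_j}}, \tag{30}$$

so $\Psi$ is $1$-Lipschitz. Hence $F$ is $2\sqrt m$-Lipschitz when $C_0\ge384^2$. The bound on the gap follows from (29) and $\Psi\ge0=\Psi(0)$.

Now suppose that the root is locked at $x$, and let $\mathbb B=\mathbb B(x,\delta_0)$.

**Pruning the formula.** We simplify (14) from the root downward, without changing its value on $\mathbb B$. Suppose that $I_v$ is still present and that the children of $v$ have height $i$. On $\mathbb B$, the function $U_{v0}$ differs from $U_{v0}(x)$ by at most $192(i+1)\delta_0\le2^{i-1}$. There are two cases.

- If $U_{v0}(x)\le R_i-2^{i-1}$, then $H_{v0}\le R_i\le R_i+H_{v1}$ on $\mathbb B$. We delete the entry of $v1$ from (14b).
- Otherwise $U_{v0}\ge R_i-2^i\ge I_{v0}$ on $\mathbb B$. We replace $H_{v0}$ by $U_{v0}$.

Next we delete the entry of any remaining child $v'$ with $A_{v'}(x)>\frac18+\delta_0$. On $\mathbb B$ that entry exceeds $4R_i\ge R_{i+1}$, so it exceeds the third entry of (14b), which is never deleted.

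At most one of $I_{v0}$ and $I_{v1}$ survives, and we continue with that one. Let $\mathcal V$ be the set of nodes that appear in the final formula. It consists of the root and at most two siblings at each lower height. Therefore its nodes use distinct registers, $|\mathcal V|\le2L+1$, and $A_v(x)\le\frac18+\delta_0$ for every $v\in\mathcal V$.

On $\mathbb B$, the function $H_{\rm root}$ is obtained from the terms $U_v$ and $2^jB_v$, $v\in\mathcal V$, by adding constants and taking minima and maxima. Let $s_v^-$ denote the coordinatewise negative part of $s_v(x)$.

**Case 1: $\operatorname{mean}(s_v^-)\ge1/16$ for some $v\in\mathcal V$.** Let $u$ be supported on the register of $v$, with entries $\theta_{v,i}s_{v,i}^-/\sqrt{D_j}$. Then $\|u\|\ge1/16$. Every coordinate of $s_v$ is nondecreasing along $u$, and the other nodes of $\mathcal V$ are unaffected. Hence $H_{\rm root}$ is nondecreasing along $u$ on $\mathbb B$. For $y\in\mathbb B$, equation (30) gives

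$$\Big\langle\nabla\Psi(y),\frac u{\|u\|}\Big\rangle\le-\frac{\|u\|-\delta_0}{6L}\le-\frac1{100L}.$$

**Case 2: $\operatorname{mean}(s_v^-)<1/16$ for every $v\in\mathcal V$.** For $y\in\mathbb B$ and $v\in\mathcal V$,

$$\operatorname{mean}|s_v(y)|\le A_v(x)+2\operatorname{mean}(s_v^-)+\delta_0\le\tfrac14+2\delta_0<\tfrac12.$$

Thus more than half of the coordinates in the register of $v$ satisfy $|z_i|<1$.

Let $u$ equal $\theta_v/\sqrt{D_j}$ on the register of each $v\in\mathcal V$, and zero elsewhere. Along $u$, each $\theta_{v,i}z_i$ grows at rate $2^{-j}$. Hence $2^jA_v$ grows at rate at least $\frac12$ on $\mathbb B$. At a leaf, the median lies strictly between $-1$ and $1$, so it grows at rate one. All terms of the pruned formula therefore grow at rate at least $\frac12$, and so does $H_{\rm root}$. Meanwhile,

$$\langle\nabla\Psi(y),u\rangle=\frac1{6L}\sum_{v\in\mathcal V}A_v(y)\le\frac{2L+1}{12L}\le\frac14.$$

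So $F$ decreases along $u/\|u\|$ at rate at least $1/(4\sqrt{2L+1})$.

In both cases the rate exceeds $\varepsilon_0$, and (3) finishes the proof. □

### C.2 Proof of Proposition 8

Order the nodes recursively: the left subtree first, then the right subtree, then the node itself. The root comes last.

**Truncation.** Suppose that $v$ and all later nodes are locked at $x$. They remain locked in a neighborhood of $x$. There $U_{v'}<0$, and hence $H_{v'}=I_{v'}$, for $v'=v$ and for every ancestor $v'$ of $v$.

Consider such an ancestor $v'$, of height $j$. By (29), its child on the path to $v$ has value at most $R_{j-1}$. If this is the left child, then $I_{v'}=H_{v'0}$. If it is the right child, then $I_{v'}=\min\{H_{v'0},R_{j-1}+H_{v'1}\}$, and the whole subtree of $v'0$ precedes $v$.

Making these substitutions everywhere defines a function $F^{(v)}$ with two properties:

- It depends on the keys only through those that precede $v$ and through the function $B_v$.
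- It equals $F$ near every point at which $v$ and all later nodes are locked.

We equip $F^{(v)}$ with the oracle (16).

**An ideal run.** Fix the random seed of the algorithm, and count its output as one more query. The ideal run has one phase for each node, in the above order. A leaf has a phase of $Q$ queries, and an internal node has a phase of one query. During phase $v$ we answer using $F^{(v)}$. The phases contain at least $N_0+1$ and at most $2^{L+1}m$ queries, and we append dummy queries if necessary.

Call the run *good* if, at every query of every phase $v$, the node $v$ and all later nodes are locked. By induction on the queries, a good ideal run coincides with the real run. In that case the root is locked at the output.

For a point $x$ independent of $\theta_{v'}$, where $v'$ has height $j$, Hoeffding's inequality gives

$$\mathbb P\big(A_{v'}(x)\ge\tfrac1{16}\big)\le\exp(-D_j/512)\le\exp(-d/512). \tag{31}$$

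The queries of phase $v$ are independent of all later keys. If $v$ is internal, its single query is also independent of $\theta_v$. It remains to bound the probability that a leaf is unlocked during its own phase.

Let $v$ be a leaf, and condition on the earlier keys. For a given query $x$ and small $t>0$, the curve in (16) stays in one open cell of the arrangement of hyperplanes $z_i=\pm z_{i'}$ ($i\ne i'$) and $z_i=\pm1$. On that cell, $B_v$ equals one of the $2m+2$ affine functions $\pm z_i$ and $\pm1$. This affine function determines both the value and the subgradient returned at $x$.

As $\theta_v$ varies, the queries of phase $v$ therefore range over a fixed set of at most $(2m+2)^Q$ points. By (31), the probability that $v$ is unlocked at one of them is at most

$$(2m+2)^Q\exp(-m/512)\le\exp(-m/1024).$$

Altogether, the run fails to be good with probability at most

$$4^{L+1}m\exp(-d/512)+2^L\exp(-m/1024).$$

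Since $L\le\sqrt{m/C_0}$, $d\ge\sqrt{C_0m}-1$ and $m\ge C_0$, this is at most $1/20$ for a large absolute constant $C_0$. Averaging over the seed completes the proof. □

### C.3 Proof of Proposition 9

**The construction.** Let $\rho>0$ be small, and write $x=(y,t)\in\mathbb R^{4m}\times\mathbb R$. Tile $\mathbb R^{4m+1}$ by a uniformly shifted grid of cubes of side $\rho$. On each cube $\mathcal C$ set

$$\zeta(x)=\tfrac14\varepsilon_0V_{\mathcal C}\min\{\rho^2,\operatorname{dist}(x,\partial\mathcal C)\},$$

where the $V_{\mathcal C}$ are independent and uniform on $[0,1]$. Then $\zeta$ is $(\varepsilon_0/4)$-Lipschitz and $0\le\zeta\le\rho^2$.

Independently, tile $\mathbb R$ by a uniformly shifted grid of intervals of length $\rho^3$. Split each interval into $k$ equal pieces and select one of them uniformly, independently across intervals. Let $\chi$ be the continuous function with $\chi(0)=0$, slope one on the selected pieces, and slope zero elsewhere. Then $|\chi(b)-b/k|\le\rho^3$ for all $b$.

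Define $\Phi$ by (17), and write $\Lambda(x)=F(y)+\varepsilon_0t+\zeta(x)$ for the argument of $\chi$. The Lipschitz constant of $\Phi$ is at most $G_0+3\varepsilon_0\le2G_0$. Moreover, $|\Phi-F/k|\le\rho^2+\rho^3$. Hence $\Phi(0)-\inf\Phi\le2\Delta_0/k$ for small $\rho$.

**Stationary points.** Suppose that $y$ is not $(\delta_0,\varepsilon_0)$-stationary for $F$, and take a unit vector $u$ from (3). On $\mathbb B((y,t),\delta_0)$, the function $\Lambda$ is nonincreasing along $(u,\frac12)$, because

$$-\varepsilon_0+\frac{\varepsilon_0}2+\frac{\varepsilon_0}4\cdot\frac{\sqrt5}2<0.$$

Since $\chi$ is nondecreasing, $\Phi$ decreases along the corresponding unit vector at rate $\varepsilon_0/(\sqrt5\,k)>\varepsilon$. Thus every $(\delta_0,\varepsilon)$-stationary point of $\Phi$ projects to a $(\delta_0,\varepsilon_0)$-stationary point of $F$.

**The oracle.** Suppose that $\zeta$ is constant near $x$, and that $\chi$ is affine near $\Lambda(x)$ with slope $b\in\{0,1\}$. Near $x$ we then have $\Phi=bF(y)+(b-1/k)\varepsilon_0t+\text{const}$. At such a point we let the oracle return the Clarke subgradient

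$$\big(b\,\xi_F(y),\ (b-1/k)\varepsilon_0\big). \tag{32}$$

Elsewhere it returns the gradient if that exists, and the Clarke subgradient of least norm otherwise.

**Simulation.** Assume that some algorithm succeeds with probability at least $2/3$ using $N\le kN_0/4$ gradient queries. We simulate it using only the oracle for $F$. At each new query point we draw an independent Bernoulli variable $b$ of mean $1/k$ and answer with (32). At a repeated point we repeat the earlier answer. We query $F$ only when $b=1$, and we output the $y$-component of the algorithm's output.

To compare this simulation with a real run, fix the keys and the seed of the algorithm. As the Bernoulli variables range over all their possible values, the simulated queries form a finite set $\mathcal X$ that does not depend on $\rho$. As $\rho\to0$, the following hold with probability tending to one:

1. The points of $\mathcal X$ lie in different cubes, at distance greater than $\rho^2$ from the boundaries.
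2. The values of $\Lambda$ at different points of $\mathcal X$ differ by more than $\rho^3$.

The first statement follows from the finiteness of $\mathcal X$ and the random shift. Given a grid for which it holds, each difference in the second statement has a density bounded by $4/(\varepsilon_0\rho^2)$. Each pair therefore fails with probability at most $8\rho/\varepsilon_0$.

Condition on a perturbation $\zeta$ satisfying both statements. Then $\zeta$ is locally constant on $\mathcal X$. The values $\Lambda(x)$, $x\in\mathcal X$, lie in different intervals of the grid of $\chi$, and almost surely avoid its breakpoints. The slopes of $\chi$ at these values are independent Bernoulli variables of mean $1/k$. Hence the real run on $\Phi$ has the same conditional distribution as the simulated run.

We now average over the keys and the seed, and let $\rho\to0$. By dominated convergence, the simulation outputs a $(\delta_0,\varepsilon_0)$-stationary point of $F$ with probability at least $2/3$.

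The expected number of queries to $F$ is at most $N/k\le N_0/4$. If we stop the simulation before it exceeds $N_0$ queries, Markov's inequality shows that it still succeeds with probability at least $\frac23-\frac14>\frac1{20}$. This contradicts Propositions 7 and 8. □

### C.4 Proof of Theorem 10

The function $F$ has parameters

$$T_0=\frac{\Delta_0}{\delta_0\varepsilon_0}=C_1L^22^L,\qquad K_0=\frac{G_0}{\varepsilon_0}=240L\sqrt m,$$

where $C_1$ is an absolute constant. Propositions 7–9 give

$$\mathsf N_{\rm val}(4m,T_0,K_0)>N_0,\qquad \mathsf N_{\rm grad}(4m+1,6T_0,6kK_0)>kN_0/4. \tag{33}$$

Given $(n,T,K)$, let $L$ be the largest integer with $6C_1L^22^L\le T$. Let $m$ be the largest odd integer with

$$m\le\min\Big\{\frac{n-1}4,\ \Big(\frac K{1440L}\Big)^2\Big\},$$

and let $k=\lfloor K/(1440L\sqrt m)\rfloor$. For large $C$, the hypotheses ensure that $L\ge1$, $m\ge C_0L^2$ and $k\ge1$. By monotonicity, both bounds in (33) apply to $(n,T,K)$.

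Up to absolute constants,

$$L\lesssim\log T,\qquad 2^L\gtrsim\frac T{\log^2T},\qquad Q\gtrsim\frac m{\log K},\qquad \sqrt m\gtrsim\frac{\min\{\sqrt n,K\}}{\log T},\qquad k\gtrsim\frac K{\sqrt m\,\log T}.$$

Substituting these estimates into $kN_0/4$ gives (18), and substituting them into $N_0=2^LQ$ gives (19). □

## References

[1] G. França, D. P. Robinson, and R. Vidal, "A Dynamical Systems Perspective on Nonsmooth Constrained Optimization," ISE Technical Report 19T-021, Lehigh University, 2019. arXiv:1808.04048.

[2] B. T. Polyak, "Some Methods of Speeding Up the Convergence of Iteration Methods," *USSR Comput. Math. Math. Phys.* **4** (1964) 1–17.

[3] G. França, M. I. Jordan, and R. Vidal, "On Dissipative Symplectic Integration with Applications to Gradient-Based Optimization," *J. Stat. Mech.* (2021). arXiv:2004.06840.

[4] A. A. Goldstein, "Optimization of Lipschitz Continuous Functions," *Mathematical Programming* **13** (1977) 14–22.

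[5] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions," *ICML* (2020).

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, "A Gradient Sampling Method with Complexity Guarantees for Lipschitz Functions in High and Low Dimensions," *NeurIPS* (2022). arXiv:2112.06969.

[7] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal Stochastic Non-smooth Non-convex Optimization through Online-to-Non-convex Conversion," *ICML* (2023).

[8] G. Kornowski, "The Complexity of Finding Stationary Points in Nonsmooth Nonconvex Optimization." arXiv:2609.17780, 2026.

[9] G. Kornowski, "The Exponential Price of Determinism in Nonsmooth Nonconvex Optimization." arXiv:2609.23837, 2026.

[10] Q. Zhang and A. Cutkosky, "Random Scaling and Momentum for Non-smooth Non-convex Optimization," *ICML* (2024).

[11] T. Chen, E. B. Fox, and C. Guestrin, "Stochastic Gradient Hamiltonian Monte Carlo," *ICML* (2014).

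[12] A. Bouchard-Côté, S. J. Vollmer, and A. Doucet, "The Bouncy Particle Sampler: A Nonreversible Rejection-Free Markov Chain Monte Carlo Method," *J. Amer. Statist. Assoc.* **113** (2018).

[13] M. Michel, A. Durmus, and S. Sénécal, "Forward Event-Chain Monte Carlo: Fast Sampling by Randomness Control in Irreversible Markov Chains," *J. Comput. Graph. Statist.* **29** (2020).

[14] P. Monmarché, M. Rousset, and P.-A. Zitt, "Exact Targeting of Gibbs Distributions Using Velocity-Jump Processes," *Stoch. PDE: Anal. Comp.* **11** (2023).

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower Bounds for Finding Stationary Points I," *Mathematical Programming* **184** (2020).

[17] S. Bubeck and D. Mikulincer, "How to Trap a Gradient Flow," *COLT* (2020).

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower Bounds for Non-Convex Stochastic Optimization," *Mathematical Programming* **199** (2023).
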